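\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator*{\Exp}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\eu}{\bar{u}}
\newcommand{\euo}{\bar{u}^{\mathrm{OPT}}}
\newcommand{\eur}{\bar{u}^{\mathrm{RANK}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Short Proof of a Corrected Vertex Bound\\ for Non-decreasing Payment Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Bosshard, Wang and Seuken concerns combinatorial auctions with a non-decreasing payment rule and piecewise constant strategies. It bounds the utility of every bid by the utility at one of finitely many cell vertices, with ties broken by a strict ranking of bundles. We show that this statement is false as printed: it fails in a third-price auction with one good and three bidders. However, it becomes true, under the same hypotheses and with the same vertices, once the ranking may contain equal ranks. Our proof consists of one short lemma: move a bid down to the least point of its cell, and use the displacement to break ties. The same lemma gives the printed inequality for every bid that leaves the bidder untied. If payments are non-negative, it also gives the printed inequality when tied bundles are equally likely or a tied bidder pays his bid, which covers the first-price rule. For continuous payment rules the corrected bound is exact, and so agrees with the printed bound whenever that one is valid.
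\end{abstract}

\section{Introduction}

In a combinatorial auction (CA), bidders compete for bundles of goods. Most payment rules used in such auctions are not strategyproof, so predicting their outcome requires an equilibrium. To certify even an approximate equilibrium, one must bound the gain from every deviation, and there is a continuum of bids to deviate to.

\subsection{The Vertex Bound}

\citet{BWS}, henceforth BWS, reduce this continuum to a finite set for \emph{non-decreasing} payment rules, under which a higher bid never makes a given allocation cheaper. If the other bidders use finitely many bids, a bidder's action space splits into polyhedral cells. Theorem~1 of BWS, their main technical result, says that no bid does better than the best cell vertex, provided that ties at the vertex are resolved in the bidder's favor by a permutation of his bundles. We call this the \emph{vertex bound}. It underlies the correctness of their utility planes algorithm.

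\subsection{Background on Earlier Proofs}

The only proof of the vertex bound that we know of is in Appendix~B of BWS. It has four lemmas. They show that cells are polyhedra, that each has a unique Pareto point which is a vertex, that this vertex can stand in for the interior of the cell, and that ties can be removed by averaging. The corrigendum to BWS withdraws a different result, their Proposition~2, and leaves the vertex bound in place. Later work identifies non-decreasing rules for single-minded bidders \citep{MT,FLMWW}, or verifies equilibria over a continuum of values \citep{BBLS}.

Several of our ingredients are known. The plan of passing to the lowest point of a cell is due to BWS, as is the averaging over strict orders that we use in Section~\ref{sec:strict}. The existence of least points in polyhedra of this kind is classical \citep{CV}. Our counterexample rests on the fact that winning a random tie-break is informative about the other bids, an effect familiar from common-value auctions \citep{LS}.

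\subsection{Overview of our Contributions}

The vertex bound cannot be proved exactly as printed, because it is false (Section~\ref{sec:counter}). In Section~\ref{sec:bound}, we prove it for all non-decreasing rules, all piecewise constant strategies and all bids, after one change: the tie-breaking vector may have equal or zero entries. The whole proof is Lemma~\ref{lem:main} and one use of the non-decreasing property. The simplification comes from reading the tie-breaking vector off the bid itself. As a result, we need no argument about faces or interiors of cells, and no separate treatment of ties.

We then derive the printed inequality from the same lemma in three cases: the bidder is never tied, his tied bundles are equally likely, or he pays his bid when tied. The last two cases assume non-negative payments. Finally, we show that the corrected bound is exact for continuous payment rules.

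\section{Formal Model}

We work in the model of BWS. One bidder $i$ is fixed throughout, and we omit his index from values, bids and payments.

\subsection{Combinatorial Auctions}

Bidder $i$ has $r$ bundles of interest. Let $\K$ consist of these and the empty bundle. A \emph{bid} is a vector $b\in\R^r_{\ge0}$. We regard every vector in $\R^r$ as a function on $\K$ with value $0$ at $\emptyset$. An \emph{allocation} $x$ gives each bidder a bundle of interest or nothing, with no good assigned twice. Thus $x_i\in\K$.

We write $\omega$ for a profile of the other bidders' bids. The reported welfare of $x$ is $b(x_i)+w(\omega,x)$, where $w(\omega,x)$ is the sum of the others' bids on what they receive. Let $X(b,\omega)$ be the set of \emph{efficient} allocations, those of maximum reported welfare. The auction draws $x$ uniformly from this set, and $i$ obtains utility $v(x_i)-p(b,\omega,x)$. BWS assume individual rationality, $p(b,\omega,x)\le b(x_i)$, and free disposal, which gives $v(K)\ge v(\emptyset)$. Our main proof uses neither.

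\begin{definition}
The payment rule is \textbf{non-decreasing} if, for every bidder, $p(a,\omega,x)\le p(b,\omega,x)$ whenever $a\le b$ coordinatewise and $x\in X(a,\omega)\cap X(b,\omega)$.
\end{definition}

\subsection{Expected Utility and Tie-breaking}

Values are independent and strategies are piecewise constant with finitely many pieces. Hence $\omega$ is drawn from a distribution with finite support $\Omega$ that does not depend on $v$. The expected utility of a bid is
\[
\eu(v,b):=\Exp_{\omega}\ \Exp_{x\in X(b,\omega)}\big[v(x_i)-p(b,\omega,x)\big].
\]
The bundles $x_i$ with $x\in X(b,\omega)$ are called \emph{available} at $(b,\omega)$. Bidder $i$ is \emph{tied} there if more than one is available. A bid is \emph{tie-free} if $i$ is tied for no $\omega\in\Omega$; the others may still tie among themselves.

For $\sigma\in\R^r$, let
\[
X^\sigma(b,\omega):=\argmax_{x\in X(b,\omega)}\sigma(x_i).
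\]
Adding $\delta\sigma$ to the bid adds $\delta\sigma(x_i)$ to the welfare of $x$. Since there are finitely many allocations and profiles, for all small $\delta>0$ we have
\begin{equation}\label{eq:perturb}
X(b+\delta\sigma,\omega)=X^\sigma(b,\omega)\qquad\text{for all }\omega\in\Omega .
\end{equation}
The \emph{tie-winning expected utility} of BWS takes allocations from the bid $b+\delta\sigma$ and payments from the bid $b$. By \eqref{eq:perturb}, its limit as $\delta\downarrow0$ is
\[
U(v,b,\sigma):=\Exp_{\omega}\ \Exp_{x\in X^\sigma(b,\omega)}\big[v(x_i)-p(b,\omega,x)\big].
\]
Let $\Pi$ be the set of permutations of $(1,\dots,r)$, and let $R:=\{0,\dots,r\}^r$ be the set of \emph{rank vectors}. Define
\[
\euo(v,b):=\max_{\pi\in\Pi}U(v,b,\pi),
\qquad
\eur(v,b):=\max_{\pi\in R}U(v,b,\pi).
\]
The first is the $i$-optimal expected utility of BWS. The second is our replacement for it.

\subsection{Cells}

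\begin{definition}
The \textbf{cell} of a bid $b$ is
\[
S(b):=\{z\in\R^r_{\ge0} : X(b,\omega)\subseteq X(z,\omega)\text{ for all }\omega\in\Omega\}.
\]
\end{definition}

The set $S(b)$ is defined by $z\ge0$ and by the inequalities $z(x_i)+w(\omega,x)\ge z(y_i)+w(\omega,y)$, for $\omega\in\Omega$, $x\in X(b,\omega)$ and any allocation $y$. It is therefore a polyhedron, and all its constraints have the form
\begin{equation}\label{eq:diff}
z(K)\ge z(L)+c\qquad\text{with }K,L\in\K,\ c\in\R.
\end{equation}
Only finitely many such systems arise, so there are finitely many \emph{cell vertices}.\footnote{BWS picture only the full-dimensional cells, which have the same set of vertices. Indeed, for $\pi\in\Pi$ and small $\delta>0$, the bid $a=b+\delta\pi$ is positive and tie-free, so $S(a)$ is full-dimensional. Moreover $X(a,\omega)\subseteq X(b,\omega)$, and $S(b)$ is the face of $S(a)$ on which the constraints comparing $x\in X(a,\omega)$ with $y\in X(b,\omega)$ are tight.}

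\section{A Counterexample to the Printed Bound}
\label{sec:counter}

Theorem~1 of BWS asserts that, for a non-decreasing rule and piecewise constant strategies, every $v$ has a cell vertex $b^*$ such that
\begin{equation}\label{eq:printed}
\euo(v,b^*)\ge\eu(v,b)
\end{equation}
for all bids $b$.

\begin{table}[t]
\centering
\begin{tabular}{|l||c|c||c|}
\hline
 & \multicolumn{2}{c||}{Probability that bidder 1 wins} & \\
Bid of bidder 1 & bidder 3 bids 0 & bidder 3 bids 2 & $\eu(1,b)$\\
\hline\hline
$b<2$ & $0$ & $0$ & $0$\\
$b=2$ & $1/2$ & $1/3$ & $1/12$\\
$b>2$ & $1$ & $1$ & $0$\\
\hline
\end{tabular}
\caption{A third-price auction in which bidder 2 always bids 2. With value 1, bidder 1 gains 1 from winning if bidder 3 bids 0, and loses 1 from winning if bidder 3 bids 2.}
\label{tab:counter}
\end{table}

\begin{proposition}\label{prop:counter}
This assertion is false, even for one good, three bidders and a continuous payment rule with non-negative payments.
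\end{proposition}

\begin{proof}
Let the winner pay the lowest of the three bids, and let the losers pay nothing. This rule is non-decreasing, individually rational and continuous. Bidder 2 always bids $2$. Bidder 3 has a uniform value in $[0,2]$, and bids $0$ if it is below $1$ and $2$ otherwise. Let $i=1$ and $v=1$. From Table~\ref{tab:counter},
\[
\eu(1,2)=\tfrac12\cdot\tfrac12-\tfrac12\cdot\tfrac13=\tfrac1{12}.
\]
The only permutation is $\pi=(1)$. With it, bidder 1 never wins if $b<2$, and always wins, at an expected price of $1$, if $b\ge2$. Hence $\euo(1,b)=0$ for every bid $b$, whether or not it is a vertex.
\end{proof}

The tie is valuable because it is won more often when the good is cheap, and no permutation can imitate this. The faulty step in BWS is their last lemma, which claims that $\euo(v,b)\ge\eu(v,b)$ for every $b$. That lemma fails even under first-price payments. A bidder with value $0$ who matches a single rival's bid of $1$ has $\eu=-1/2$ but $\euo=-1$.

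\section{The Vertex Bound}
\label{sec:bound}

\subsection{Moving a Bid to a Vertex}

Lowering a bid to the bottom of its cell may create new ties. The amounts by which we lowered it tell us how to undo them.

\begin{lemma}\label{lem:main}
For every bid $b$, the cell $S(b)$ has a coordinatewise least point $b^*$, which is a vertex, and there is a $\pi\in R$ with
\[
X^\pi(b^*,\omega)=X(b,\omega)\qquad\text{for all }\omega\in\Omega.
\]
If $b$ is tie-free, we can take $\pi\in\Pi$.
\end{lemma}

\begin{proof}
Put $b^*(K):=\inf_{z\in S(b)}z(K)$. Taking the infimum over $z\in S(b)$ on both sides of \eqref{eq:diff} shows that $b^*$ satisfies every constraint. So $b^*$ is the least point of $S(b)$. It is a vertex, being the unique minimizer of the sum of the coordinates.

Let $d:=b-b^*\ge0$. Raising the bid from $b^*$ to $b$ adds $d(x_i)$ to the welfare of $x$. The allocations in $X(b^*,\omega)$ have equal welfare at $b^*$, and they include all of $X(b,\omega)$ because $b^*\in S(b)$. Therefore
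\[
X(b,\omega)=X^d(b^*,\omega).
\]
The right side depends only on how $d$ orders $\K$. So we may replace $d$ by its rank vector $\pi(K):=|\{L\in\K: d(L)<d(K)\}|$, which has $\pi(\emptyset)=0$ because $d\ge0$.

If $b$ is tie-free, then for each $\omega$ just one bundle available at $(b^*,\omega)$ maximizes $d$. Splitting equal ranks then changes nothing, so we may number the bundles of interest $1,\dots,r$ in order of weakly increasing $d$.
\end{proof}

\begin{theorem}\label{thm:main}
Let the payment rule be non-decreasing and the strategies piecewise constant. For every $v$:
\begin{enumerate}
\item[(a)] some cell vertex $b^*$ satisfies $\eur(v,b^*)\ge\eu(v,b)$ for all bids $b$;
\item[(b)] some cell vertex $b^*$ satisfies $\euo(v,b^*)\ge\eu(v,b)$ for all tie-free bids $b$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $b$, take $b^*$ and $\pi$ from Lemma~\ref{lem:main}. Then $U(v,b^*,\pi)$ and $\eu(v,b)$ average over the same allocations. Each of these is efficient at both bids, and $b^*\le b$, so it costs no more at $b^*$. Hence $U(v,b^*,\pi)\ge\eu(v,b)$. There are finitely many vertices, and the one maximizing $\eur(v,\cdot)$, respectively $\euo(v,\cdot)$, serves for all $b$ at once.
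\end{proof}

\subsection{When Permutations Suffice}
\label{sec:strict}

By Proposition~\ref{prop:counter}, part (b) extends to tied bids only under some further condition. We give two. For both we assume that payments are non-negative, as BWS implicitly do when they infer that losers pay zero.

\begin{theorem}\label{thm:strict}
Let the payment rule be non-decreasing with non-negative payments, and let the strategies be piecewise constant. For every $v$, some cell vertex $b^*$ satisfies \eqref{eq:printed} for all bids $b$ that meet one of these conditions:
\begin{enumerate}
\item[(i)] for each $\omega\in\Omega$, bidder $i$ receives all available bundles with equal probability;
\item[(ii)] for each $\omega\in\Omega$ at which $i$ is tied, $p(b,\omega,x)=b(x_i)$ for all $x\in X(b,\omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call $\sigma\in\R^r$ \emph{strict} if it is injective on $\K$. Its entries may be negative, so every linear order on $\K$ is represented by a strict vector. Some strict $\sigma$ satisfies
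\begin{equation}\label{eq:strict}
U(v,b,\sigma)\ge\eu(v,b).
\end{equation}
Under (i), order $\K$ uniformly at random. The top available bundle is then uniform among the available ones, so $U(v,b,\sigma)$ has mean $\eu(v,b)$. Under (ii), order $\K$ by $v(K)-b(K)$, which gives a tied bidder his best available outcome.

Next, let $Z:=\{K: b(K)=0,\ \sigma(K)<0\}$, and move the bundles of $Z$ to just above $\emptyset$ in the order. Whenever a bundle of $Z$ is available, so is $\emptyset$, since taking that bundle away from $i$ loses no welfare. Thus the move can only replace $\emptyset$ by a bundle of $Z$ as the top available bundle. Both cost zero by individual rationality, so \eqref{eq:strict} is preserved by free disposal.

Now $a:=b+\delta\sigma$ is non-negative for small $\delta>0$. By \eqref{eq:perturb}, it is a tie-free bid with $X(a,\omega)=X^\sigma(b,\omega)\subseteq X(b,\omega)$, so $b\in S(a)$. Lemma~\ref{lem:main}, applied to $a$, gives a vertex $a^*\le b$ and a $\pi\in\Pi$ with $X^\pi(a^*,\omega)=X^\sigma(b,\omega)$ for all $\omega$. Since the rule is non-decreasing, $U(v,a^*,\pi)\ge U(v,b,\sigma)\ge\eu(v,b)$. As before, the best vertex serves for all $b$.
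\end{proof}

\begin{corollary}\label{cor:printed}
For piecewise constant strategies, Theorem~1 of BWS holds as printed, for all bids, in each of the following cases:
\begin{enumerate}
\item the rule is non-decreasing with non-negative payments, and for each $\omega\in\Omega$ and $K\in\K$ the other bidders have a unique optimal allocation of the goods outside $K$;
\item the rule is first-price;
\item the rule is non-decreasing and core-selecting, and $r=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case 1, each available bundle occurs in exactly one efficient allocation, which gives (i). Case 2 satisfies (ii) by definition. In case 3, the core constraint of the coalition of all other bidders reads
\[
p(b,\omega,x)\ \ge\ \max_y w(\omega,y)-w(\omega,x)\ \ge\ 0.
\]
If $i$ is tied and $r=1$, then $\emptyset$ is available, so $\max_y w(\omega,y)=b(x_i)+w(\omega,x)$ for every efficient $x$. With individual rationality this gives (ii). (Compare \citealp[Lemma~6.2]{FLMWW}.)
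\end{proof}

Cases 2 and 3 cover the experimental settings that the corrigendum to BWS retains: first-price payments in the LLLLGG domain, and the core-selecting rules in the LLG domain.

\subsection{Exactness}

It remains to ask whether allowing equal ranks makes the bound too generous. For continuous rules it does not.

\begin{proposition}\label{prop:exact}
In the setting of Theorem~\ref{thm:main}, suppose that each $p(\cdot,\omega,x)$ is continuous on the set of bids at which $x$ is efficient. Then, with $z$ ranging over the cell vertices,
\[
\max_z\eur(v,z)=\sup_b\eu(v,b)
\qquad\text{and}\qquad
\max_z\euo(v,z)=\sup_{b\ \text{tie-free}}\eu(v,b).
\]
\end{proposition}

\begin{proof}
Theorem~\ref{thm:main} gives ``$\ge$'' in both equations. Conversely, for $\pi\in R$ and small $\delta>0$, the vector $z+\delta\pi$ is a bid, and it is tie-free if $\pi\in\Pi$. By \eqref{eq:perturb} and continuity, $\eu(v,z+\delta\pi)\to U(v,z,\pi)$ as $\delta\downarrow0$.
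\end{proof}

\paragraph{Discussion.}
Since $\Pi\subseteq R$, Proposition~\ref{prop:exact} shows that for a continuous rule the printed bound is valid at $v$ exactly when it equals the corrected one. The utility planes algorithm uses the vertex bound to bound the utility of a best response from above. Replacing $\euo$ by $\eur$ justifies this step for every non-decreasing rule. The vertices stay the same, and the number of tie-breaking vectors per vertex grows from $r!$ to at most $(r+1)^r$. Only the induced orders matter, so two vectors suffice for $r=1$ and six for $r=2$.

\section{Conclusion}

We have shown that, against piecewise constant strategies, every bid has the same allocations as the least vertex of its cell together with a rank vector. Under a non-decreasing payment rule, the vertex bound for rank vectors follows at once. The printed version, which allows only permutations, is false in general, but it holds for tie-free bids and in the cases of Theorem~\ref{thm:strict} and Corollary~\ref{cor:printed}. We have not determined whether permutations suffice for every non-decreasing core-selecting rule when $r\ge2$.

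\begin{thebibliography}{9}

\bibitem[Bosshard et~al.(2018)]{BWS}
V.~Bosshard, Y.~Wang and S.~Seuken.
Non-decreasing payment rules for combinatorial auctions.
In \emph{Proceedings of IJCAI}, 2018. Full version with appendices and corrigendum: arXiv:2206.03857, 2022.

\bibitem[Bosshard et~al.(2020)]{BBLS}
V.~Bosshard, B.~B\"unz, B.~Lubin and S.~Seuken.
Computing Bayes-Nash equilibria in combinatorial auctions with verification.
\emph{Journal of Artificial Intelligence Research}, 69:531--570, 2020.

\bibitem[Cottle and Veinott(1972)]{CV}
R.~W. Cottle and A.~F. Veinott, Jr.
Polyhedral sets having a least element.
\emph{Mathematical Programming}, 3:238--249, 1972.

\bibitem[Fritsch et~al.(2022)]{FLMWW}
R.~Fritsch, Y.~Lee, A.~Meier, Y.~Wang and R.~Wattenhofer.
Understanding the relationship between core constraints and core-selecting payment rules in combinatorial auctions.
arXiv:2204.11708, 2022.

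\bibitem[Lauermann and Speit(2023)]{LS}
S.~Lauermann and A.~Speit.
Bidding in common-value auctions with an unknown number of competitors.
\emph{Econometrica}, 91(2):493--527, 2023.

\bibitem[Markakis and Tsikiridis(2019)]{MT}
E.~Markakis and A.~Tsikiridis.
On core-selecting and core-competitive mechanisms for binary single-parameter auctions.
In \emph{Proceedings of WINE}, 2019.

\end{thebibliography}

\end{document}
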